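# Small initialization does not guarantee flat minima in deep linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a deep linear network for univariate regression is known to reach a nearly flattest minimizer, provided the initialization shrinks fast enough with the depth $L$. We show that this proviso cannot be removed. For every $\rho>0$ and every large $L$, we construct an open set of initializations, with all layers of Frobenius norm below $\rho$, from which gradient flow converges to a minimizer whose *sharpness is exponential in $L$*. The data are white and width two suffices. The rank-one structure and the alignment of the learned layers fail as well. We also identify the notion of smallness that does guarantee flatness. Earlier work asks the sum of the layer imbalances to be $O(1/L^2)$. We prove that a small absolute constant is enough, and our example shows that this is *optimal up to the value of the constant*, even for initializations that tend to zero.

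## 1 Introduction

A minimizer is linearly stable for gradient descent only if the learning rate is at most $2/S$, where the *sharpness* $S$ is the top eigenvalue of the Hessian. It is therefore natural to ask how sharp the minimizers selected by training are. For deep linear networks with one output, Marion and Chizat (2024) proved that gradient flow from a small initialization ends at sharpness at most $4\kappa S_{\min}$. Here $S_{\min}$ is the least sharpness of a minimizer, and $\kappa$ is the condition number of the data covariance. They also showed that the learned layers are nearly rank-one and aligned.

This bound is independent of the depth, but its hypothesis is not. To guarantee the hypothesis through the size of the layers alone, one needs Frobenius norms of order $L^{-3/2}$. One might hope that a small constant suffices, since training then dwarfs the initial value of every layer. This is true for scalar networks, where initial weights below $\rho<1$ and a unit target give $S\le S_{\min}/(1-\rho^2)$. **Our main result is that, from width two on, no depth-independent scale suffices.**

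**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider white data, an optimal regressor of unit norm, and hidden widths at least two. For all $\rho\in(0,1]$ and $L\ge e^{C/\rho^2}$, there is an initialization with $\max_k\|W_k(0)\|_F<\rho$ from which gradient flow converges to a global minimizer $\mathcal W^\infty$ such that*
$$S(\mathcal W^\infty)\ \ge\ \exp\big(Le^{-C/\rho^2}\big)\,S_{\min}.$$

Taking $\rho^2=2C/\log L$ gives initializations that tend to zero with depth, while $S/S_{\min}\ge e^{\sqrt L}$.

The closest recent result is that of Fang, Calhoun and Bi (2026). They compute $S_{\min}$ and the sharpness of balanced minimizers exactly. For one output, they deduce that $S/S_{\min}\le 1+(\kappa-1)/L+o(1)$ as the initialization vanishes *at fixed depth*. For white data this bound tends to $1$, and Theorem 1 shows that the convergence is not uniform in depth. The mere existence of very sharp minimizers is classical (Dinh et al., 2017). The difficulty is to show that gradient flow reaches one from near the origin, and we know of no earlier example.

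**The right notion of smallness.** The imbalances $D_k=W_{k+1}^\top W_{k+1}-W_kW_k^\top$ are constant along gradient flow (Arora et al., 2018; Du et al., 2018). Building on Ji and Telgarsky (2019), Marion and Chizat measure the initialization by
$$\varepsilon=3\max_k\|W_k(0)\|_F^2+2\sum_{k=1}^{L-1}\|D_k\|_2,$$
and assume $\varepsilon\le(32L)^{-2}$. **We show that the true threshold for $\varepsilon$ is of order one.** Flatness holds when $\varepsilon\le1/11$, whereas our example has $\varepsilon<100$ for every $\rho$. Since $\|D_k\|_2\le\rho^2$, the example also shows that the sum in $\varepsilon$ cannot be replaced by a maximum, or by any $\ell_r$ norm with $r>1$.

**Mechanism.** Training reinforces the singular direction that carries the signal. Usually this is the top direction, and the layers become rank-one. In our example the signal is switched many times between the two singular directions of the central layers, so that both singular values grow. Each switch is driven by a longer group of layers further from the center. The target is reached in the middle of the last switch, when the output is exponentially sensitive to the weights. The trajectory has to follow unstable states for prescribed durations, like the canards of slow–fast systems (Benoît et al., 1981). We obtain it by a topological shooting argument.

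**Organization of the paper.** Section 2 fixes the setting. Section 3 gives the positive result, and Section 4 the construction. Complete proofs are in the Appendix.

## 2 Setting

**Model.** The parameters are $\mathcal W=(W_1,\dots,W_L)$, with $W_k\in\mathbb R^{d_k\times d_{k-1}}$, $d_0=d$ and $d_L=1$. Let $w_{\rm prod}=(W_L\cdots W_1)^\top$. The least-squares risk is
$$R(\mathcal W)=R_{\min}+(w_{\rm prod}-w^\star)^\top\hat\Sigma\,(w_{\rm prod}-w^\star),$$
where $\hat\Sigma\succ0$ has largest eigenvalue $\Lambda$ and condition number $\kappa$. We assume $\|w^\star\|_2=1$ and put $a=w^{\star\top}\hat\Sigma w^\star$. This loses no generality: multiplying the weights by $c$ and $w^\star$ by $c^L$ preserves trajectories, up to a change of time, and preserves $S/S_{\min}$.

**Gradient flow.** Training follows $d\mathcal W/dt=-\nabla R(\mathcal W)$. We keep the first assumption of Marion and Chizat (2024):

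$(A_1)$ $\quad R(\mathcal W(0))\le R(0)$ and $\nabla R(\mathcal W(0))\ne0$.

**Notations.** We write $\sigma_k,u_k,v_k$ for the top singular value and the top left and right singular vectors of $W_k$. We set $A_k=W_k\cdots W_1$ and $b_k=(W_L\cdots W_{k+1})^\top$, with $A_0=I$ and $b_L=1$.

**Known results.** We use three facts from Marion and Chizat (2024), namely their Theorem 1, Theorem 3 and Lemma 2.

- **(F1)** $S_{\min}\ge2La$. If $\hat\Sigma=I$ then $S_{\min}=2L$, as first shown by Mulayoff and Michaeli (2020).
- **(F2)** Under $(A_1)$, gradient flow converges to a global minimizer $\mathcal W^\infty$.
- **(F3)** At all times, $\|W_k\|_F^2-\sigma_k^2\le\varepsilon$, $\ |\sigma_k^2-\sigma_j^2|\le\varepsilon$, and $\langle u_k,v_{k+1}\rangle^2\ge1-\varepsilon/\sigma_{k+1}^2$.

## 3 Flat minima under a constant bound on $\varepsilon$

**Theorem 2.** *If $(A_1)$ holds and $\varepsilon\le1/11$, then*
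$$\frac{S(\mathcal W^\infty)}{S_{\min}}\le\min\Big(3\kappa,\ 6+\frac{16\kappa}{L}\Big).$$

The first bound improves Corollary 2 of Marion and Chizat (2024), under a weaker hypothesis. The second extends the bound of Fang et al. (2026), up to constants, to non-vanishing $\varepsilon$.

The earlier condition $L\sqrt\varepsilon\lesssim1$ comes from adding the misalignments of all layers. In fact these errors do not accumulate, because each layer contracts a cone around its top singular vector. This is the idea behind the avalanche principle of Goldstein and Schlag (2001).

If all layers have Frobenius norm at most $\rho$, then $\varepsilon\le(2L+1)\rho^2$. The scale $\rho=(22L+11)^{-1/2}$ therefore always suffices.

## 4 Sharp minima from small initialization

The following statement contains Theorem 1.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Let $\hat\Sigma=I$, $\rho\in(0,1]$, $L\ge e^{C/\rho^2}$ and $d_1,\dots,d_{L-1}\ge2$. There is a nonempty open set of initializations satisfying $(A_1)$, $\max_k\|W_k(0)\|_F<\rho$ and $\varepsilon<100$, whose limit $\mathcal W^\infty$ has the following properties:*

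- *$S(\mathcal W^\infty)/S_{\min}>\exp(Le^{-C/\rho^2})$;*
- *at least $Le^{-C/\rho^2}$ layers have second singular value larger than $(1-\rho^2)\sigma_k$;*
- *$|\langle u_k,v_{k+1}\rangle|<\rho$ for some $k$.*

We build the example with $d=1$ and width two, and embed it in larger networks at the end.

**Reversed flow.** Let $f=W_L\cdots W_1$. While $0<f<1$, gradient flow moves along $\nabla f$. We run its orbits backwards by solving
$$W_k'=-\frac{\nabla_kf}{2f}=-\frac{b_kA_{k-1}^\top}{2f},\tag{1}$$
where the prime is the derivative in a new time $s$. Along (1), each $D_k$ is constant and $(\|W_k\|_F^2)'=-1$. We look for a solution that passes through a very sharp point and then survives, with $f>0$, until all layers have become much smaller. A rescaling will then give the theorem.

We use symmetric networks, meaning $W_{L+1-k}=W_k^\top$. The flow preserves symmetry, since reversing and transposing the layers is an isometry that preserves $f$.

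**Blocks and junctions.** A *block* is a run of $N$ consecutive $2\times2$ layers with zero imbalance between them. Its layers have common squared singular values $\alpha>\beta$. We define its *gap* $g=\alpha-\beta$, its ratio $q=\sqrt{\beta/\alpha}$, and its *share* $p=-\alpha'$. Thus
$$\beta'=p-1,\qquad g'=1-2p.$$
By Lemma 4, $p$ is the part of the output carried by the top singular direction. The column $W_1$ plays the role of a block with $\beta=0$ and $p=1$.

At a *junction* between two blocks, the subscripts $l$ and $r$ refer to the input and output sides. Let $u$ be the top left singular vector just before the junction, $v$ the top right singular vector just after it, and $\phi$ the angle from $v$ to $u$. Let $\delta\ge0$ be the difference between the two eigenvalues of the imbalance. Comparing traceless parts gives $\delta=|g_le^{2i\phi}-g_r|$, that is,
$$\delta^2=(g_l+g_r)^2-4g_lg_r\cos^2\phi=(g_l-g_r)^2+4g_lg_r\sin^2\phi.\tag{2}$$
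Since $\delta$ is constant, the *slack* $z=g_l+g_r-\delta$ satisfies
$$z\ge0,\qquad z'=2(1-p_l-p_r).\tag{3}$$
The slack vanishes exactly when $u\perp v$.

**The network.** Set
$$T=\lceil100/\rho^2\rceil,\quad n=\Big\lfloor\frac{L}{5\cdot1000^T}\Big\rfloor,\quad n_j=1000^jn,\quad s_j=2j+1,\quad\Theta=2T+12.$$
We take $C$ large enough that $L\le n^2$, $T\le\log n$, and $n$ exceeds any absolute constant needed below.

From the input to the center, the network consists of $W_1$ followed by *sections* $T,T-1,\dots,0$. Section $j$ has two blocks of $n_j$ layers. The junction at its entrance is *gate* $j$, with angle $\phi_j$ and slack $z_j$. The junction between its two blocks is *knob* $j$. The second block of section $0$ forms a single central block with its mirror image, and with a middle layer if $L$ is odd. Leftover layers are added to the first block of section $T$ and to its mirror image.

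The state at $s=0$ depends on a parameter $\eta=(\eta_0,\dots,\eta_{T-1})\in[-1,1]^T$, and we put $\eta_T=0$. Let $W_1=(\sqrt{2T+4},0)^\top$. In section $j$, take $\alpha+\beta=\Theta$ and $g=2j+2$. Every layer of the section is $\mathrm{diag}(\sqrt\alpha,\sqrt\beta)$, except that the first layer of each block is multiplied on the right by a rotation. Its angle $\phi\in(-\pi/2,\pi/2)$ is given by
$$\sin\phi=\sqrt{\frac{3}{g(g+2)}}\ \text{ at gate }j,\qquad\sin\phi=\frac{\eta_j}{4g}\ \text{ at knob }j.$$
By (2), gates have $\delta=4$ and knob $j$ has $\delta=|\eta_j|/2$.

The flow is *regular* on $[0,\bar s]\subset[0,s_{T+1}]$ if it exists there and every block of every section keeps $g\ge1/2$ and $\beta\ge1/2$. In that case
$$\log(1/q)=\operatorname{artanh}\frac{g}{\Theta-s}\ge\frac{g}{\Theta-s},\qquad\text{so}\qquad q^N\le h_0:=e^{-n/(2\Theta)}.\tag{4}$$
Our goal is to find $\eta$ for which the flow is regular up to $s_{T+1}$, when $\alpha+\beta=9$.

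The constants $c>0$ and those in $O(\cdot)$ are absolute. The sign $\approx$ denotes equality up to $n^{O(1)}\sqrt{h_0}$. For shares, this error is measured in $L^1$ over the time interval considered.

**The schedule.** Adjacent blocks have almost equal shares unless the slack between them almost vanishes. All shares therefore start at $1$, and the slacks decrease. Gate $j$ runs out of slack at time $s_j$, which forces the share of section $j$ to drop to $0$.

**Lemma 1.** *Let $0\le j\le T$ and $\bar s\le s_{j+1}$. Suppose that the flow is regular on $[0,\bar s]$, and that all blocks of sections $j,\dots,T$ satisfy $q^N\le h\le h_0$ there. Then both blocks of section $j$ satisfy*
$$\int_0^{\bar s}|p-\mathbf 1_{s<s_j}|\,ds\le n^{O(1)}\sqrt h.$$
*In particular, on $[0,\bar s]$ their gaps are $\approx1+|s-s_j|$, and $z_j\approx2(s_j-s)_+$.*

Between $s_{j+1}$ and $s_{j+2}$, we want the following behavior.

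| Time interval | Share of section $j+1$ | Shares of sections $0,\dots,j$ | Slack $z_j$ |
|---|---|---|---|
| first $1-1/T$ units | $0$ | $1$ | stays at $0$ |
| last $1+1/T$ units | $0$ | $0$ | grows to $2+2/T$ |

Both singular values of the inner sections then shrink by almost the same amount. We record the outcome in the following property of $\eta$.

$(H_j)$ The flow is regular on $[0,s_{j+1}]$. At time $s_{j+1}$, up to errors at most $(j+1)e^{-\sqrt n}$, the blocks of each section $i\le j$ have gap $3+2(j-i)/T$, and each gate $i<j$ has slack $2+2/T+4(j-1-i)/T$.

**Lemma 2.** *$(H_0)$ holds for every $\eta$. If $j<T$ and $(H_j)$ holds, the flow is regular on $[0,s_{j+2}]$. Moreover, there is $r\in[s_{j+1},s_{j+2}]$ such that $z_j\approx2(s-r)_+$ on this interval and $z_j>0$ on $(r,s_{j+2}]$. If in addition $z_j(s_{j+2})=2+2/T$, then $(H_{j+1})$ holds.*

It remains to control the reopening time $r$. The state in the first row of the table is strongly unstable, and it can be left with either sign of $\cos\phi_j$. Under $(H_j)$, define
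$$\Phi_j(\eta)=\operatorname{sign}(\cos\phi_j(s_{j+2}))\;z_j(s_{j+2}).$$
The key step is that the two extreme positions of knob $j$ produce immediate exits of opposite signs.

**Lemma 3.** *If $j<T$, $(H_j)$ holds and $|\eta_j|=1$, then $\eta_j\Phi_j(\eta)\ge7/2$.*

The Poincaré–Miranda theorem then gives one $\eta$ with $\Phi_j(\eta)=2+2/T$ for all $j$. The sharp point appears near time $s_0$, when the share of section $0$ crosses $1/2$.

## 5 Conclusion

The implicit regularization of deep linear networks towards flat minima is governed by the sum of the imbalances. It holds when $\varepsilon$ is below an absolute constant. It can fail exponentially for a larger constant, however small each layer is.

Two questions remain open. First, for white data, we only locate the largest safe layer norm between orders $L^{-1/2}$ and $(\log L)^{-1/2}$. Second, our example is a worst case. It has positive probability under Gaussian initialization, but we give no lower bound on this probability and make no claim about typical draws.

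## References

- S. M. A. Al Mamun, Z. R. Prapti and M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420.
- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- E. Benoît, J.-L. Callot, F. Diener and M. Diener. Chasse au canard. *Collectanea Mathematica*, 1981.
- L. Dinh, R. Pascanu, S. Bengio and Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- Y. Fang, V. D. Calhoun and Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630, 2026.
- M. Goldstein and W. Schlag. Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions. *Annals of Mathematics*, 2001.
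- Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR, 2019.
- A. Kamber and R. Parhi. Sharpness of minima in deep matrix factorization. arXiv:2509.25783, 2025.
- W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. NeurIPS, 2024.
- R. Mulayoff and T. Michaeli. Unique properties of flat minima in deep networks. ICML, 2020.
- N. Razin and N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

# Appendix

**Organization of the Appendix.** Appendix A collects identities and estimates for the reversed flow. Appendix B proves the statements of Sections 3 and 4. Appendix C mentions further related work.

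## A Technical lemmas

Throughout this section, the flow is regular on $[0,\bar s]$. For $1\le k<L$, let
$$M_k=\frac{b_kA_k^\top}{f},\qquad\Gamma=\max_k\|M_k\|_2.$$
Each $M_k$ has rank one and trace one, so $\Gamma\ge1$.

We write $x^\perp$ for the rotation of $x$ by $\pi/2$. In each block, the vector $v$ at the entrance is chosen continuously in $(s,\eta)$. The vector $u$ at the exit is its normalized image, and equals $(1,0)^\top$ at $s=0$. Determinants stay positive, so $v^\perp$ is mapped to a positive multiple of $u^\perp$. At a junction, $u=\cos\phi\,v+\sin\phi\,v^\perp$.

**Lemma 4.** *Let $M$ be the matrix $M_k$ at a junction, and set*
$$e_l=u^\top Mu^\perp,\qquad e_r=(v^\perp)^\top Mv,\qquad m=v^\top Mv^\perp.$$
*Then $p_l=u^\top Mu$, $\ p_r=v^\top Mv$, and $p_r(1-p_r)=me_r$. If $M^-$ and $M^+$ are the matrices at the far ends of the two blocks, then*
$$|e_l|\le q_l^{N_l}\|M^-\|_2,\qquad|e_r|\le q_r^{N_r}\|M^+\|_2,\tag{5}$$
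*with $e_l=0$ at gate $T$. Moreover,*
$$(p_l-p_r)\cos\phi=(e_l+e_r)\sin\phi,\qquad(m-e_l)\cos\phi=(p_l+p_r-1)\sin\phi,\tag{6}$$
$$\phi'=\frac{m+e_r}{2g_r}+\frac{m-e_r-2e_l}{2g_l}.\tag{7}$$

*Proof.* By (1),
$$(W_kW_k^\top)'=(W_{k+1}^\top W_{k+1})'=-\tfrac12(M_k+M_k^\top).$$
Differentiating the top eigenvalues gives the formulas for the shares. The identity $\det M=0$ gives $p_r(1-p_r)=me_r$.

Next, $W_k^\top M_k=M_{k-1}W_k^\top$. In the singular frames of a block, crossing a layer therefore multiplies the $(1,2)$ entry of $M$ by $q$ and the $(2,1)$ entry by $1/q$. This proves (5). At gate $T$, $A_1$ is parallel to $u$, so $e_l=0$.

The identities (6) are the coordinates of $u^\top M=p_lu^\top+e_l(u^\perp)^\top$ in the frame $(v,v^\perp)$.

Finally, first-order perturbation of eigenvectors shows that $v$ rotates at speed $-(m+e_r)/(2g_r)$, and $u$ at speed $-(e_l+(u^\perp)^\top Mu)/(2g_l)$. The antisymmetric part of $M$ is the same in both frames, so $(u^\perp)^\top Mu=e_l+e_r-m$. Subtracting the two speeds gives (7). ∎

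**Lemma 5.** *We have $f\ge2^{-L/2}$, the ratio $f/\prod_k\|W_k\|_F$ is nonincreasing, and*
$$\Gamma^2\le\Theta\,\frac{\|\nabla f\|^2}{f^2},\qquad\int_0^{\bar s}\Gamma^2\,ds\le n^3.\tag{8}$$
*At every junction,*
$$\frac{z}{2\max(g_l,g_r)}\le\cos^2\phi\le2z.\tag{9}$$
*If both blocks at the junction satisfy $q^N\le h$ on $[0,\bar s]$, then*
$$\int_{\{z\ge h\}}|p_l-p_r|\,ds\le n^4\sqrt h,\qquad\int_0^{\bar s}\operatorname{dist}(p_r,[0,1])\,ds\le n^3h.\tag{10}$$
*Knobs always have $z\ge1/2$.*

*Proof.* For $1\le k<L/2$, the matrix $G_k=W_{L-k}\cdots W_{k+1}$ is symmetric and nonsingular. It is positive definite at $s=0$, hence at all times. Since $f=W_1^\top G_1W_1$, $\|W_1\|_2\ge1$ and $\beta\ge1/2$, we get $f\ge2^{-L/2}$.

By (1), $(\log f)'=-\|\nabla f\|^2/(2f^2)$. Since $f=\langle\nabla_kf,W_k\rangle$ for each $k$, this is at most
$$-\sum_k\frac1{2\|W_k\|_F^2}=\Big(\log\prod_k\|W_k\|_F\Big)'.$$
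This proves the monotonicity, which is a form of the normalized margin inequality of Lyu and Li (2020).

The first bound in (8) follows from $\|M_k\|_2\le\|W_k\|_2\|\nabla_kf\|_F/f$. Integrating it and using $f\le\Theta^{L/2}$ gives $\int\Gamma^2\le\Theta L\log(2\Theta)\le n^3$.

By (2), $z(g_l+g_r+\delta)=4g_lg_r\cos^2\phi$. Together with $0\le\delta\le g_l+g_r$ and $g\ge1/2$, this gives (9).

Where $z\ge h$, equations (5), (6) and (9) give $|p_l-p_r|\le2\sqrt{2\Theta h}\,\Gamma$. At all times, $\operatorname{dist}(p_r,[0,1])\le|p_r(1-p_r)|\le h\Gamma^2$. Integrating proves (10). The last claim holds because knobs have $\delta\le1/2$. ∎

## B Proofs

### B.1 Proof of Theorem 2

We work at the minimizer given by (F2). Since $\prod_k\sigma_k\ge1$, (F3) gives $\sigma_k^2\ge10/11$ for all $k$. The second singular value of $W_k$ is thus at most $\sigma_k/\sqrt{10}$. In particular, the top one is simple, and the alignment bound in (F3) passes to the limit. Measuring angles between lines, it reads $\angle(u_k,v_{k+1})\le\arcsin(10^{-1/2})<19^\circ$.

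**Invariant cones.** If $\angle(y,v_k)\le30^\circ$, then
$$\|W_ky\|_2\ge\sigma_k\|y\|_2\cos30^\circ,\qquad\angle(W_ky,u_k)\le\arctan(30^{-1/2})<11^\circ.$$
Hence $\angle(W_ky,v_{k+1})\le30^\circ$. The same holds for the transposes, with $u$ and $v$ exchanged. Starting from $b_L=1$, we obtain $\angle(b_k,u_k)\le30^\circ$ and $\|b_{k-1}\|_2\ge\sigma_k\|b_k\|_2\cos30^\circ$.

Likewise, $A_kA_k^\top$ maps the $30^\circ$ cone around $u_k$ into the $11^\circ$ cone. Power iteration from a generic vector of this cone shows that $A_k$ has a top left singular vector $y_k$ within $11^\circ$ of $u_k$. Thus $\angle(y_k,b_k)\le41^\circ$, and
$$1=\|A_k^\top b_k\|_2\ge\|A_k\|_2\|b_k\|_2/\sqrt2.$$
This also holds for $k=0$. Therefore
$$\|A_{k-1}\|_2^2\,\|b_k\|_2^2\le2\cdot\frac43\cdot\frac{11}{10}<3.\tag{11}$$

**First bound.** The Hessian at a minimizer is $2J^\top\hat\Sigma J$, where $J$ is the differential of $w_{\rm prod}$ and $JJ^\top=\sum_k\|b_k\|_2^2A_{k-1}^\top A_{k-1}$. Hence
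$$S\le2\sum_{k=1}^L\|b_k\|_2^2\,\|A_{k-1}\hat\Sigma^{1/2}\|_2^2.\tag{12}$$
By (11), $S\le6L\Lambda$, and (F1) gives $S\le3\kappa S_{\min}$.

**Second bound.** The cone estimate gives $\|A_k\|_2\ge\prod_{j\le k}(\sigma_j\cos30^\circ)$. The product of the two largest singular values is submultiplicative. So the second singular value of $A_k$ is at most $(4/(3\sqrt{10}))^k\|A_k\|_2\le2^{-k}\|A_k\|_2$.

If $x\perp w^\star$, then $A_kx\perp b_k$, so $A_kx$ is at least $49^\circ$ away from $y_k$. It follows that $\|A_kx\|_2\le\sqrt2\,2^{-k}\|A_k\|_2\|x\|_2$. Splitting along $w^\star$ and its orthogonal complement, we get for all $k\ge0$
$$\|A_k\hat\Sigma^{1/2}\|_2^2\le\|A_k\|_2^2\,(2a+4^{1-k}\Lambda).$$
Now (11) and (12) give $S\le12La+32\Lambda$, and (F1) concludes. ∎

### B.2 Proof of Lemma 1

We use downward induction on $j$. Consider gate $j$, and put
$$E=\int_0^{\bar s}|p_l-1|\,ds+n^4\sqrt h.$$
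The integral vanishes for $j=T$. For $j<T$, it is controlled by the statement for section $j+1$, because $\bar s\le s_{j+1}$.

We have $z_j(0)=2s_j$. Let $r$ be the first time at which $z_j=h$, or $r=\bar s$ if there is none. By (10), $\int_0^r|p_r-1|\le E$. By (3), $z_j=2(s_j-s)+O(E)$ on $[0,r]$. Hence $r\le s_j+O(E)$, and $r=s_j+O(E)$ if $r<\bar s$.

In the latter case, (3) also gives
$$\int_r^{\bar s}p_r\,ds=\int_r^{\bar s}(1-p_l)\,ds+\frac{h-z_j(\bar s)}2\le E.$$
The negative part of $p_r$ is controlled by (10), so $\int_r^{\bar s}|p_r|=O(E)$.

In both cases, $\int_0^{\bar s}|p_r-\mathbf 1_{s<s_j}|=O(E)$. Applying (10) at knob $j$ gives the same bound for the second block. The induction loses a total factor $e^{O(T)}=n^{O(1)}$. The formulas for the gaps and the slack follow by integration. ∎

### B.3 Proof of Lemma 2

**Regularity.** While the flow is regular, the weights are bounded and $f$ is bounded below. It can therefore be continued until some $g$ or $\beta$ reaches $1/2$.

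Section $i$ starts with $\beta=T-i+5$. By Lemma 1, as long as the flow is regular and $s\le s_{i+1}$, this section keeps $g\ge0.9$ and $\beta\ge2.9$. This proves regularity on $[0,s_1]$, and Lemma 1 then gives $(H_0)$.

Now assume $(H_j)$ with $j<T$. The preceding bounds cover the sections $i\ge j+1$ until $s_{j+2}$. At time $s_{j+1}$, the other sections have $2.9\le g\le5.1$ and $\alpha+\beta\ge11$, so $\beta\ge2.9$. By (10), $g$ and $\beta$ lose at most $2.1$ during the next two units of time. The flow is thus regular on $[0,s_{j+2}]$.

**Reopening.** We work at gate $j$ on $[s_{j+1},s_{j+2}]$. Lemma 1 gives $p_l\approx0$ and $z_j(s_{j+1})\approx0$. Let $r$ be the last time in this interval at which $z_j\le\max(h_0,z_j(s_{j+1}))$. After $r$, (10) gives $p_r\approx0$. Before $r$, (3) gives
$$\int_{s_{j+1}}^r(1-p_r)\,ds=\int_{s_{j+1}}^rp_l\,ds+\frac{z_j(r)-z_j(s_{j+1})}2\approx0,$$
so $p_r\approx1$ by (10). Hence $p_r\approx\mathbf 1_{s<r}$ and $z_j\approx2(s-r)_+$.

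**Induction step.** If $z_j(s_{j+2})=2+2/T$, then $r\approx s_{j+1}+1-1/T$. As long as all gates $i<j$ have slack at least $1/T$, (10) shows that every block of sections $0,\dots,j$ has share $\approx\mathbf 1_{s<r}$.

By (3), the slacks of these gates first decrease by $\approx2-2/T$, then increase by $\approx2+2/T$. By $(H_j)$ they stay above $3/T$, so this description holds until $s_{j+2}$. In total these slacks gain $\approx4/T$, and the gaps gain $\approx2/T$. Section $j+1$ ends with gaps $\approx3$ by Lemma 1. The new errors do not depend on those in $(H_j)$ and are below $e^{-\sqrt n}$. This proves $(H_{j+1})$. ∎

### B.4 Proof of Lemma 3

A quantity is called *negligible* if it is $O(n^{-B})$ for every fixed $B$. The *inner junctions* are those strictly between gate $j$ and the center. Unless stated otherwise, $\phi,M,p_l,p_r,e_l,e_r,m$ refer to gate $j$, and $\alpha,\beta,q$ to the block just after it.

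**A short window.** Let $w=n^{-10}$ and $I=[s_{j+1}-w,s_{j+1}+w]$. By Lemma 4, all junction angles and squared singular values move at speed $O(\Gamma)$. By (8) and Cauchy–Schwarz,
$$\int_I\Gamma\,ds=O(n^{-7/2}).\tag{13}$$
By $(H_j)$ and (9), all inner junctions therefore have $|\cos|\ge c$ on $I$.

By Lemma 1, the two gaps at gate $j$ differ by less than $3$ on $[0,s_{j+1}]$. Since $\delta=4$, (2) shows that $\sin\phi$ stays positive. At the left end of $I$ we have $z_j\approx0$, so $\tau:=\cot\phi$ is negligible there. By (13), $\tau=O(n^{-7/2})$ on $I$.

At knob $j$, we have $\delta=1/2$ and the two gaps are $\approx$ equal on $[0,s_{j+1}]$. By (2), the sine of its angle keeps the sign of $\eta_j$, and it equals $\eta_j/12+o(1)$ on $I$. Its cosine stays positive by (9).

**The inner network.** Let $\hat\Gamma$ be the largest norm of $M_k$ over gate $j$ and the inner junctions. Since $M_{L-k}=M_k^\top$, (5) bounds $|e_l|$ and $|e_r|$ by $h_0\hat\Gamma$ at every inner junction, including knob $0$.

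By the first identity in (6), all shares in sections $0,\dots,j$ are then bounded in absolute value by $\|M\|_2+O(Th_0\hat\Gamma)$. The second identity bounds the entries $m$ at the inner junctions by a constant times this quantity. Since $Th_0=o(1)$, we obtain on $I$
$$\hat\Gamma=O(\|M\|_2).\tag{14}$$

At gate $j$ and at each inner junction, write the positive definite matrix $G_k$ in the frame $(v,v^\perp)$ as a positive multiple of
$$\begin{pmatrix}1&\gamma\\ \gamma&\gamma^2+\zeta\end{pmatrix},\qquad\zeta>0.$$
At knob $0$, $G_k$ is the product of the central block, so $\gamma=0$ and $\zeta=q^N$ for that block.

Consider any other block of sections $0,\dots,j$, with ratio $q$, length $N$ and product $\Pi$. Let $\psi,\hat\gamma,\hat\zeta$ be the angle and the parameters at its exit junction. The relation $G_{\rm entrance}=\Pi^\top G_{\rm exit}\Pi$ gives the parameters at its entrance:
$$\gamma=q^N\,\frac{(\cos\psi+\hat\gamma\sin\psi)(\hat\gamma\cos\psi-\sin\psi)+\hat\zeta\sin\psi\cos\psi}{Q},\qquad\zeta=\frac{q^{2N}\hat\zeta}{Q^2},\tag{15}$$
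where $Q=(\cos\psi+\hat\gamma\sin\psi)^2+\hat\zeta\sin^2\psi$.

The inner angles and squared singular values move at speed $O(\hat\Gamma)$. By induction from the center, each $Q$ lies between two positive constants, each $\gamma$ and $\zeta$ is negligible, and $|\gamma'|+|\zeta'|=O(Nq^N\hat\Gamma)\le\hat\Gamma$.

From now on, $\gamma$ and $\zeta$ are the parameters at gate $j$. The last step of (15) gives $\gamma=-q^{n_j}(\tan\psi+o(1))$, where $\psi$ is the angle of knob $j$. Consequently,
$$\eta_j\gamma<0,\qquad\frac{\sqrt\zeta}{|\gamma|}\ \text{is negligible},\qquad\gamma'=n_j\gamma\Big(\frac{p_r}{2\alpha}-\frac{1-p_r}{2\beta}\Big)+O(|\gamma|\hat\Gamma).\tag{16}$$
The bracket is $(\log q)'$. Also, $\log|\gamma|$ and $\log\zeta$ have derivatives $O(L\Gamma)$. By (13), they vary by $O(n^{-3/2})$ on $I$.

**The outer network.** Put $\ell=\Theta-s_{j+1}\ge11$. At most $5n_j$ layers lie between gate $j$ and its mirror image. By (4) and $(H_j)$, each of them has $\log(1/q)\le5.7/\ell$ on $I$. So (15) gives
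$$\log(1/\zeta)\le28.5\,n_j/\ell+O(T)\le30\,n_j/\ell.$$
By Lemma 1, the sections $i\ge j+1$ satisfy $g/(\Theta-s)\ge1/(2\ell)$ on the whole interval $[0,s_{j+1}+w]$. Their blocks have at least $1000n_j$ layers. We may therefore apply Lemma 1 again, now with $h=e^{-500n_j/\ell}$.

Let $P=\mathbf 1_{s<s_{j+1}}$ and $\nu=|p_l-P|+|e_l|$. Using (5) and (8) for $e_l$, we obtain
$$\int_I\nu\,ds\le n^{O(1)}e^{-250n_j/\ell}\le\min_I\zeta^5.\tag{17}$$

**A scalar equation.** By symmetry of the network, $b_k=G_kA_k$, so $M_kG_k$ is symmetric. At gate $j$, this reads
$$e_r=(2p_r-1)\gamma+m(\gamma^2+\zeta).\tag{18}$$
By (6), we also have $p_r=1-p_l+(m-e_l)\tau$ and $e_r=(p_l-p_r)\tau-e_l$. Substituting both in (18) and setting $x=\tau+\gamma$ gives the exact identity
$$m\,(x^2+\zeta)=(2p_l-1)\,x+e_l\,(x^2-\gamma^2-1).$$
Let $H(x)=x/(x^2+\zeta)$. These identities and (14) yield
$$m=(2P-1)H(x)+O(\nu/\zeta),\qquad p_r=1-P+O(|H(x)|+\nu/\zeta),$$
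$$\hat\Gamma=O(1+|H(x)|+\nu/\zeta).$$
Moreover, (18) gives $e_r=O(|\gamma|\hat\Gamma)$. Put $K=\frac1{2g_l}+\frac1{2g_r}=\frac23+o(1)$ and $F=n_j|\gamma|/2$, which is negligible. Since $\tau'=-(1+\tau^2)\phi'$, equations (7) and (16) show that $X=\eta_jx$ satisfies
$$X'=(1-2P)KH(X)+F\Big(\frac P\beta-\frac{1-P}\alpha\Big)+O\Big(\frac{|H(X)|+F}{n}\Big)+e,$$
where $e=O(\nu/\zeta)$.

We now freeze $K,F,\alpha,\beta,\zeta$ at their values at $s_{j+1}$, which changes them by factors $1+O(n^{-3/2})$. Let $Y(s)=X(s)-\int_{s_{j+1}-w}^se$. By (17), $Y-X=O(\zeta^4)$. Since $H$ is $1/\zeta$-Lipschitz, $H(Y)-H(X)=O(\zeta^3)=O(F/n)$. Hence, almost everywhere on $I$,
$$Y'=O\Big(\frac{|H(Y)|+F}{n}\Big)+\begin{cases}-KH(Y)+F/\beta,&s<s_{j+1},\\ \phantom{-}KH(Y)-F/\alpha,&s>s_{j+1}.\end{cases}\tag{19}$$

**Sign of the exit.** Because $\beta<\alpha$, the attracting equilibrium of the first equation lies above the repelling equilibrium of the second. To separate them, define $y_0\in(0,\sqrt\zeta)$ by $KH(y_0)=F/\sqrt{\alpha\beta}$.

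The function $H$ is odd, increasing on $[0,\sqrt\zeta]$, and at least $1/2$ on $[\sqrt\zeta,1]$. Since $\alpha-\beta\ge2$ and $\alpha\le\Theta$, both $F/\beta$ and $F/\alpha$ differ from $F/\sqrt{\alpha\beta}$ by at least $cF/T^2$. Also, $|Y|<1$ on $I$. Equation (19) therefore gives the following bounds.

- Before $s_{j+1}$, we have $Y'\ge c$ when $Y\le-\sqrt\zeta$, and $Y'\ge cF/T^2$ when $Y\le y_0$.
- After $s_{j+1}$, we have $Y'\ge cF/T^2$ when $Y\ge y_0$, and $Y'\ge c$ when $Y\ge\sqrt\zeta$.

In both cases $Y'>0$ on a neighborhood of the level $y_0$, so this level cannot be crossed downwards.

The initial value of $Y$ is negligible, and so is $T^2\sqrt\zeta/F$ by (16). Thus $Y\ge y_0$ after a negligible time, and in particular at $s_{j+1}$. After a further negligible time, $Y\ge\sqrt\zeta$. It follows that $Y(s_{j+1}+w)\ge cw$.

Since $\gamma$ and $Y-X$ are negligible, $\eta_j\cos\phi\ge cw$ at time $s_{j+1}+w$. By (9), $z_j\ge cw^2$ at that time. The time $r$ of Lemma 2 is therefore smaller than $s_{j+1}+w$. After $r$, the slack is positive, so $\cos\phi$ keeps its sign. We conclude that $\eta_j\Phi_j=z_j(s_{j+2})=4-o(1)$. ∎

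### B.5 Proof of Theorem 3

**Choice of $\eta$.** Let $Z_0=[-1,1]^T$ and, for $j<T$,
$$Z_{j+1}=\{\eta\in Z_j:\ \Phi_j(\eta)=2+2/T\}.$$
By Lemma 2 and induction, $(H_j)$ holds on $Z_j$, so $\Phi_j$ is defined there. It is continuous, because solutions depend continuously on $\eta$ and $z_j$ vanishes when $\cos\phi_j$ does. In particular, each $Z_j$ is compact.

Let $\Psi_j$ be the truncation of $\Phi_j-2-2/T$ to $[-1,1]$. By Lemma 3, $\Psi_j=\eta_j$ on $Z_j\cap\{|\eta_j|=1\}$. By Tietze's theorem, $\Psi_j$ extends continuously to the cube, with $\Psi_j=\eta_j$ on both faces $|\eta_j|=1$.

The Poincaré–Miranda theorem (see Kulpa, 1997) states that a continuous map from $[-1,1]^T$ to $\mathbb R^T$ has a zero if, for each $j$, its $j$-th component is nonpositive on the face $\eta_j=-1$ and nonnegative on the face $\eta_j=1$. Let $\eta$ be a common zero of the $\Psi_j$. By induction, it belongs to every $Z_j$. So $(H_T)$ holds, and the flow is regular on $[0,s_{T+1}]$.

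**The sharp point.** By Lemma 1 and the intermediate value theorem, the first block of section $0$ has share $1/2$ at some time $s^*\in[1-1/n,1+1/n]$. Lemma 4 then gives $1/4\le h_0\Gamma^2$. By (8),
$$\frac{\|\nabla f\|^2}{f^2}\ge\frac1{4\Theta h_0}\qquad\text{at time }s^*.\tag{20}$$
At the same time, the $4n$ or more layers of section $0$ and its mirror image have $g\le2$ and $\alpha+\beta\ge2T$. Hence they have $q\ge q^2\ge1-2/T>1-\rho^2$. Finally, $z_0\le3/n$, so $\cos^2\phi_0\le6/n<\rho^2$.

**Rescaling.** At time $s_{T+1}$, all layers have $\|W_k\|_F^2\le9$, and $f\ge2^{-L/2}$. At time $s^*$, all layers have $\|W_k\|_F^2\ge2T$. The monotonicity in Lemma 5 gives
$$\mu:=f(s^*)^{2/L}\ge T/9.$$
Divide all weights along the trajectory by $\sqrt\mu$. By homogeneity, the result is still an orbit of $\nabla f$. Along it, $f$ increases strictly as $s$ decreases, and equals $1$ at $s^*$.

Take the rescaled point at $s_{T+1}$ as initialization. It has $0<f<1$, so $(A_1)$ holds with a strict inequality, and $\|W_k\|_F^2\le81/T<\rho^2$. For $w^\star=1$, gradient flow reads $d\mathcal W/dt=2(1-f)\nabla f$. It follows the orbit and converges to the rescaled point at $s^*$.

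The Hessian there is $2\nabla f\nabla f^\top$. By (20), (F1) and $\Theta\le3T$,
$$\frac{S}{S_{\min}}\ge\frac{\mu}{4\Theta h_0L}\ge\frac{e^{n/(6T)}}{108L}.$$
Recall that $L\le n^2$, $T\le\log n$, $T\le101/\rho^2$ and $n\ge L/(10\cdot1000^T)$. For $C$ large enough, the right-hand side exceeds $\exp(Le^{-C/\rho^2})$, and $4n\ge Le^{-C/\rho^2}$. This gives the three properties of the limit.

At a junction, $\|D_k\|_2=(|\operatorname{tr}D_k|+\delta)/2$. Before rescaling, this equals $6$ at gate $T$, equals $2$ at the other gates, and is at most $1/4$ at the $T$ knobs where it can be nonzero. The sum over both halves is at most $4.5T+12\le5T$. After rescaling, it is at most $45$. Hence $\varepsilon\le93$.

**Larger networks and openness.** For general $d$, $w^\star$ and widths, replace $W_1$ by $W_1w^{\star\top}$ and pad all layers with zeros. This is an isometric embedding. Since $\hat\Sigma=I$, its image is invariant under gradient flow. The sharpness can only increase, and $S_{\min}$ is still $2L$.

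Near the limit, $b_1$ is bounded away from zero, and
$$\|\nabla R\|^2\ge\|\nabla_1R\|_F^2=4\|b_1\|_2^2\,(R-R_{\min}).$$
In a small ball around the limit, the remaining length of a trajectory is therefore at most a fixed multiple of $\sqrt{R-R_{\min}}$. A trajectory that comes close enough to the limit thus stays in the ball and converges to a nearby minimizer. Together with continuous dependence over finite times, this shows that $\mathcal W^\infty$ depends continuously on the initialization at our example. All the inequalities obtained above are strict, so they hold on a neighborhood. ∎

## C Additional related work

**Fixed minimizers and fixed imbalances.** Kamber and Parhi (2025) give the sharpness of every minimizer in deep matrix factorization. Al Mamun, Prapti and Ameen determine worst-case convergence rates over networks with prescribed imbalances that change sign at most once. Neither work addresses which minimizers can be reached from a small ball around the origin.

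**Other limits of implicit regularization.** Razin and Cohen (2020) give matrix completion problems on which gradient flow from a small balanced initialization sends every norm of the product to infinity. Their obstruction concerns the learned function in an underdetermined problem. In our example the learned function is unique, and the obstruction lies entirely in parameter space.
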